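# The uniqueness of ancestor regression in linear structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestor regression rests on a moment identity that holds whenever one variable is not an ancestor of another, whatever the rest of the graph may be. We determine all smooth identities with this property, up to terms whose derivative vanishes at the Gaussian laws. If the errors may be heteroscedastic, ancestor regression is the only one. If they are independent, there are exactly two families. The first extends ancestor regression. The second starts at order four and holds under every causal order. It gives a chi-squared test for the existence of a causal order that needs no search and is asymptotically exact also for Gaussian errors. The classification covers arbitrary partial orders and yields sharp first-order power bounds near the Gaussian model.

## 1 Introduction

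We ask whether the identity behind ancestor regression (Schultheiss and Bühlmann, 2023) is the only one of its kind.

Let $X\in\mathbb R^p$ be centered with covariance matrix $\Sigma$, and put $\Omega=\Sigma^{-1}$ and $Z=\Omega X$. In the least squares regression of $f(X_j)$ on $X$, the coefficient of $X_k$ is $\beta_k^{f,j}=E\{Z_kf(X_j)\}$. In a linear structural equation model it vanishes under each of the $p!/2$ causal orders in which $j$ precedes $k$, and its only nuisance parameter is $\Sigma$. A single z-test can therefore replace a search over graphs. The identities that work in this way turn out to be the following.

> If the errors may be heteroscedastic, every such moment condition reduces to $E\{Z_kf(X_j)\}=0$ for some $f$. If the errors are independent, the linear relations among higher cumulants are spanned by the joint cumulants that contain the pair $X_j,Z_k$ or a quadruple $X_a,Z_a,X_b,Z_b$ with $a\ne b$. The simplest relation of the last kind is
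> $$\operatorname{cov}(X_aZ_a,\,X_bZ_b)=\Sigma_{ab}\,\Omega_{ab},\qquad a\neq b.\tag{1}$$

Equation (1) does not refer to the graph, so it can be used to test whether a causal order exists without estimating one. The classification also locates the limits of ancestor regression. Near the Gaussian model, and with the best $f$, it has the largest first-order power among non-conservative tests that tolerate heteroscedasticity. Under independent errors it can be arbitrarily inefficient.

Polynomial constraints on the cumulants of linear models have been described for one graph at a time (Robeva and Seby, 2021; Améndola et al., 2023). The residual moment conditions of Wang and Drton (2020) need a correct adjustment set, and Mesters et al. (2026) apply them recursively to mean independent errors. Wang, Kolar and Drton (2023) obtain statements on ancestors and on model fit from a branch-and-bound search over orders. Schkoda and Drton (2023) test model fit through rank constraints without a search, but their null hypothesis allows cycles. Schultheiss and Bühlmann (2023) assess fit by looking for cycles among significant ancestor claims, and Schultheiss, Ulmer and Bühlmann (2024) carry the method over to time series. We know of no earlier converse to ancestor regression and of no earlier appearance of (1).

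Throughout, $p$ is fixed and $\Sigma$ is positive definite. A *form* is a homogeneous polynomial in $x\in\mathbb R^p$, and $z=\Omega x$. We write $\kappa_r$ for the $r$th cumulant and $\Phi$ for the standard normal distribution function. The proofs are in Appendix A.

## 2 Identities for causal orders

### 2.1 Model and definitions

Let
$$X_l\leftarrow\Psi_l+\sum_{a\in\mathrm{PA}(l)}\theta_{l,a}X_a,\qquad l=1,\dots,p,\tag{2}$$
on a directed acyclic graph with parents $\mathrm{PA}$, children $\mathrm{CH}$ and ancestors $\mathrm{AN}$. The errors are centered with variances $0<\sigma_l^2<\infty$. We consider two versions of the model.

- **(I)** The errors are independent.
- **(M)** Each $\Psi_l$ has conditional mean zero given the non-descendants of $l$.

Model (M) contains (I) and allows heteroscedasticity. In both, the errors are uncorrelated, so that
$$Z_b=\Psi_b/\sigma_b^2-\sum_{l\in\mathrm{CH}(b)}\theta_{l,b}\Psi_l/\sigma_l^2;\tag{3}$$
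compare Lemma 1 of Schultheiss and Bühlmann (2023).

Let $\prec$ be a strict partial order on $\{1,\dots,p\}$. The hypothesis $H_\prec$ states that (2) holds for a graph that has a causal order extending $\prec$. The single relation $j\prec k$ gives the hypothesis $k\notin\mathrm{AN}(j)$. The empty order gives the hypothesis that the model holds. We write $X_{\prec b}=(X_a:a\prec b)$.

The Gaussian law $\gamma=\mathcal N(0,\Sigma)$ satisfies every $H_\prec$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$, and let $L_\Sigma$ be the orthogonal complement of the polynomials of degree at most two. For $g\in L_\Sigma$ with $\sup|g|<1$, let $P_g$ have density $1+g$ with respect to $\gamma$. This law is centered with covariance $\Sigma$. A bounded $g\in L_\Sigma$ is a *null direction* if $P_{\epsilon g}$ satisfies $H_\prec$ for all small $|\epsilon|$.

An *identity* for $H_\prec$ is a real functional $\tau$ of the law of $X$, defined at least on all $P_g$, that vanishes under $H_\prec$. It has *gradient* $h\in L_\Sigma$ at $\Sigma$ if
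$$\tau(P_{\epsilon g})=\epsilon\langle h,g\rangle+o(\epsilon)\qquad\text{for all bounded }g\in L_\Sigma .$$
It is *smooth* if it has a gradient at every $\Sigma$ and $\langle h,m\rangle$ is continuous in $\Sigma$ for every polynomial $m$.

Every identity that is a continuously differentiable function of finitely many central moments is smooth. Its gradient is then the influence function of the plug-in estimator at $\gamma$. The usual z-test thus needs $h\neq0$ to work under Gaussianity. Products such as $\beta_k^{f,j}\beta_j^{f,k}$ are identities with gradient zero.

Finally, call $\Sigma$ *generic* if no correlation or partial correlation vanishes.

### 2.2 Heteroscedastic errors

**Theorem 1.** *Consider model (M). Under $H_\prec$, $E\{Z_bf_b(X_{\prec b})\}=0$ whenever this expectation exists. Conversely, the gradient of every smooth identity for $H_\prec$ is, at every $\Sigma$,*
$$h=\sum_{b}Z_b\,f_b(X_{\prec b})\tag{4}$$
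*for some $f_b\in L^2(\gamma)$, where $b$ ranges over the non-minimal elements of $\prec$.*

For the single relation $j\prec k$, this reads $h=Z_kf(X_j)$. For moment conditions the conclusion concerns the moment function itself.

**Corollary 1.** *Let $\Sigma$ be generic and $m\in L^2(\gamma)$. Suppose that $E\{m(X)\}=0$ under every $P_g$ that satisfies (M) with $k\notin\mathrm{AN}(j)$. Then, almost everywhere,*
$$m(X)=Z_kf(X_j)+c^\top X+\operatorname{tr}\{C(XX^\top-\Sigma)\}$$
*for a function $f$, a vector $c$ and a matrix $C$.*

The last two terms only restate the mean and the covariance. Hence the choice of $f$ is the only freedom, although $m$ may depend on all $p$ variables and on $\Sigma$. For the empty order, Theorem 1 gives $h=0$: model (M) with unknown order implies no restriction that is visible to first order at $\gamma$.

### 2.3 Independent errors

For a form $F$ of degree $r$, define $\kappa(F)$ by linear extension of
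$$\kappa(x_{i_1}\cdots x_{i_r})=\operatorname{cum}(X_{i_1},\dots,X_{i_r}).$$
The Wick product ${:}F{:}$ is the residual of $F(X)$ after projection in $L^2(\gamma)$ onto the polynomials of degree below $r$. Let $\mathcal I_r$ consist of the forms of degree $r$ in the ideal generated by
$$x_az_b\quad(a\prec b),\qquad\qquad x_az_ax_bz_b\quad(a\ne b).\tag{5}$$
This space depends on $\Sigma$ through $z$. Let $N_s$ be the number of sets of $s$ pairwise incomparable elements of $\prec$.

**Theorem 2.** *Consider model (I) and $r\ge3$.*

*(a) Under $H_\prec$ with finite $r$th moments, $\kappa(F)=0$ for all $F\in\mathcal I_r$. For every $\Sigma$ and $F\in\mathcal I_r$, some smooth identity has gradient ${:}F{:}$ at $\Sigma$.*

*(b) The gradient of every smooth identity for $H_\prec$ is, at every $\Sigma$, a sum $\sum_{r\ge3}{:}F_r{:}$ with $F_r\in\mathcal I_r$.*

*(c) For every $\Sigma$,*
$$\dim\mathcal I_r=\binom{p+r-1}{r}-\sum_{s=1}^{r-1}sN_s-N_r .$$

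In particular, a finite sum $\sum_{r\ge3}\kappa(F_r)$ with coefficients continuous in $\Sigma$ vanishes under $H_\prec$ if and only if every $F_r$ lies in $\mathcal I_r$.

Part (a) has a short explanation. The variable $X_a$ contains only errors at or before $a$ in a causal order. By (3), $Z_a$ contains only errors at or after $a$. Thus $X_a$ and $Z_a$ share only $\Psi_a$, and no error enters all of $X_a,Z_a,X_b,Z_b$. The main content of the theorem is that there are no further identities.

For $j\prec k$ there are $p$ linearly independent identities of order three, of which ancestor regression uses one. For the empty order there are none of order three and exactly $p(p-1)/2$ of order four, namely (1).

### 2.4 Power and adversarial setups

Let $\mathcal A$ be the space of functions in $L_\Sigma$ of the form (4), and let $\mathcal I$ be the closed span of the ${:}F{:}$ with $F\in\mathcal I_r$, $r\ge3$. The orthogonal projections $\Pi_{\mathcal A}$ and $\Pi_{\mathcal I}$ bound the power of tests that need not be built from moments at all. Put $c_\alpha=\Phi^{-1}(1-\alpha)$.

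**Theorem 3.** *Let $\Sigma$ be generic. Put $\Pi=\Pi_{\mathcal A}$ in model (M) and $\Pi=\Pi_{\mathcal I}$ in model (I). Let $\varphi_n$ be tests based on $n$ i.i.d. observations such that $E_\gamma\varphi_n\to\alpha\in(0,1)$ and $\limsup E_{P_{g/\sqrt n}}\varphi_n\le\alpha$ for every null direction $g$. Then, for every bounded $g\in L_\Sigma$ with $\|g\|\le1$,*
$$\limsup_{n\to\infty}E_{P_{g/\sqrt n}}\varphi_n\le\alpha+\Phi'(c_\alpha)\,\|\Pi g\|+\tfrac12\|g\|^2 .$$
*The linear term is sharp. If $\Pi g\ne0$, there are one-sided z-tests of the identities in Theorem 1, respectively Theorem 2, that satisfy the assumptions and have limiting power $\Phi(\mu-c_\alpha)$ with $\mu$ arbitrarily close to $\|\Pi g\|$.*

For $j\prec k$ in model (M), the optimal choice is ancestor regression with $f(t)=E_\gamma(Z_kg\mid X_j=t)$. The theorem is local. It makes no claim far from the Gaussian model, or about tests that are conservative at $\gamma$.

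To compare the two bounds, take a Gaussian model (2) with covariance $\Sigma$ and standardized errors $e_l$. Multiply the density of each $e_l$ by $1+g_l/\sqrt n$, where $g_l(e_l)\in L_\Sigma$ is bounded. The resulting density ratio differs from that of $P_{g/\sqrt n}$, with $g=\sum_lg_l(e_l)$, by $O(1/n)$. This does not affect limiting power. Put $\rho_l=\operatorname{corr}(e_l,X_j)$ and $\zeta_l=\operatorname{corr}(e_l,Z_k)$.

**Proposition 1.** *Consider the single relation $j\prec k$ and this $g$.*

*(a) $\Pi_{\mathcal I}g\neq0$ if and only if $g_l\ne0$ and $\rho_l\zeta_l\neq0$ for some $l$.*

*(b) If only $g_l$ is nonzero, then $\|\Pi_{\mathcal A}g\|^2\le\rho_l^2\,\|\Pi_{\mathcal I}g\|^2$.*

By (b), the relative efficiency of ancestor regression is, for every $f$, at most the fraction of $\operatorname{var}(X_j)$ that comes from the non-Gaussian error. This fraction can be arbitrarily small for a distant ancestor.

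By (a), contributions of different errors never cancel in model (I). Consider $X_1\leftarrow\Psi_1$ and $X_2\leftarrow X_1+\Psi_2$ with identically distributed errors, an adversarial setup from Proposition 2 of Schultheiss and Bühlmann (2023). For $j=2$, $k=1$ and $g_1=g_2\neq0$, symmetry gives $\Pi_{\mathcal A}g=0$, whereas $\Pi_{\mathcal I}g\ne0$. To first order, every test covered by Theorem 3 in model (M) shares this blind spot, and independence removes it.

## 3 Goodness of fit without a causal order

### 3.1 The test

For $a<b$, let
$$K_{ab}=\operatorname{cum}(X_a,Z_a,X_b,Z_b)=\operatorname{cov}(X_aZ_a,X_bZ_b)-\Sigma_{ab}\Omega_{ab}.$$
Let $\hat K$ be the plug-in estimate of the vector $K=(K_{ab})_{a<b}$ from centered data. With $(Y_1,\dots,Y_4)=(X_a,Z_a,X_b,Z_b)$, the influence function of $K_{ab}$ is, up to an additive constant,
$$\begin{aligned}\phi_{ab}={}&Y_1Y_2Y_3Y_4-\sum_{s<t}Y_sY_t\,E\Big(\prod_{i\ne s,t}Y_i\Big)-\sum_sY_s\,E\Big(\prod_{i\ne s}Y_i\Big)\\&-\sum_{c=1}^pZ_c\big\{Z_a\operatorname{cum}(X_a,X_b,X_c,Z_b)+Z_b\operatorname{cum}(X_a,X_b,X_c,Z_a)\big\}.\end{aligned}\tag{6}$$
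Let $\hat V$ be the sample covariance matrix of the plug-in values of the $\phi_{ab}$, and put $W_n=n\hat K^\top\hat V^{-1}\hat K$.

**Theorem 4.** *Fix $C<\infty$. Consider all laws that satisfy (2) with (I), have the eigenvalues of $\Sigma$ in $[1/C,C]$, satisfy $E|X|^9\le C$, and have a Lebesgue density bounded by $C$. Uniformly over these laws, $W_n$ converges in distribution to $\chi^2_{p(p-1)/2}$.*

The class allows every acyclic graph, arbitrarily weak edges, cancelling paths and any number of Gaussian errors.

### 3.2 Hidden variables and feedback

The test is consistent against every law with a density, finite eighth moments and $K\ne0$. Consider
$$X=\Theta X+\lambda\eta+\Psi,$$
where $\Theta$ has zero diagonal, $I-\Theta$ is invertible, and $\eta$ is a scalar hidden variable. Assume that $\eta,\Psi_1,\dots,\Psi_p$ are independent and centered, with positive variances and finite fourth moments.

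**Proposition 2.**

*(a) Let $\lambda$ have at least two nonzero entries. For every choice of coefficients and variances, $K\ne0$ unless the vector of excess kurtoses lies in a certain hyperplane.*

*(b) Let $\lambda=0$ and let the graph of $\Theta$ contain a directed cycle. Then the same conclusion holds for almost all edge coefficients.*

*(c) Let $\lambda=0$ and let $\Theta$ be nonnegative with spectral radius below one. If the excess kurtoses of the errors are all positive or all negative, then $K=0$ if and only if the graph is acyclic.*

As an example, let $X_1=\eta+\Psi_1$ and $X_2=\eta+\Psi_2$, where the three sources have unit variance and $\Psi_1$ is distributed as $\eta$. Then
$$\beta_2^{f,1}=0\ \text{ for all }f,\qquad E(Z_1X_2^3)=\frac{\kappa_4(\eta)-\kappa_4(\Psi_2)}3,\qquad K_{12}=\frac{\kappa_4(\eta)}9 .$$
If $\kappa_4(\eta)\notin\{0,\kappa_4(\Psi_2)\}$, cubic ancestor regression finds the false relation $1\to2$, and its population coefficients form no cycle that would expose the error. Since $K_{12}\ne0$, the test based on $W_n$ detects the misspecification.

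The test is not consistent against every alternative. A sum of two independent vectors that satisfy (I) with the same $\Sigma$, but different causal orders, obeys (1) and all its higher-order analogues.

## A Proofs

### A.1 Additional notation

A *down-set* is a set $T$ such that $a\prec b\in T$ implies $a\in T$. Its set of maximal elements is $\max T$. Put
$$V_T=\{x:z_a=0\text{ for all }a\notin T\}.$$
On $V_T$ we have $z_T=(\Sigma_{TT})^{-1}x_T$, and $x_T$ is a coordinate system. If $\Sigma$ is generic, no entry of $(\Sigma_{TT})^{-1}$ is zero.

Given a total order extending $\prec$, let $e_1,\dots,e_p$ be the linear forms obtained by orthonormalizing the coordinates in $L^2(\gamma)$ in that order. If $T$ is a down-set and $l\in\max T$, some such order lists $T\setminus\{l\}$ first and $l$ next. We call it *adapted* to $(T,l)$. With $t=|T|$, and because $\langle x_a,z_b\rangle=\delta_{ab}$, an adapted order satisfies
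$$\operatorname{span}(e_i:i<t)=\operatorname{span}(x_a:a\in T\setminus\{l\}),\qquad \operatorname{span}(e_i:i>t)=\operatorname{span}(z_a:a\notin T).\tag{7}$$

### A.2 Previous work

We use the following facts (Janson, 1997, Chapters 2 and 3). Let $\mathrm{He}_m$ be the monic Hermite polynomials. For an orthonormal basis $e_1,\dots,e_p$ of the linear forms and a multi-index $\nu$, we have ${:}e^\nu{:}=\prod_i\mathrm{He}_{\nu_i}(e_i)$. These functions form an orthogonal basis of $L^2(\gamma)$ with squared norms $\nu!$. Thus each $h\in L_\Sigma$ has a unique expansion
$$h=\sum_{r\ge3}{:}F_r{:}\,,\qquad F_r=\sum_{|\nu|=r}\frac{\langle h,{:}e^\nu{:}\rangle}{\nu!}\,e^\nu.\tag{8}$$
Moreover, $\exp(t^\top X-t^\top\Sigma t/2)=\sum_r{:}(t^\top x)^r{:}/r!$.

If $X=\sum_lu_le_l$ with fixed vectors $u_l$ and independent scalars $e_l$, multilinearity and additivity of cumulants give, for forms of degree $r$,
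$$\kappa(F)=\sum_l\kappa_r(e_l)F(u_l).\tag{9}$$

The gradient of an identity is orthogonal to all null directions, as in standard semiparametric theory (van der Vaart, 1998, Chapter 25). Our task is to compute this orthogonal complement. The filtration in A.5 follows the idea of a shelling of a Stanley–Reisner ring (Stanley, 1996, Chapter III). Related ideals appear in Herzog and Hibi (2005), for the first family in (5), and in the star configurations of Geramita et al. (2017), for the second. No result from these three sources is needed.

### A.3 Two lemmas

**Lemma 1.** *Let $\Sigma$ be generic and let $h\in L_\Sigma$ be orthogonal to all null directions. Fix a total order extending $\prec$. In model (I), no monomial $e_i^r$ occurs in $F_r$. In model (M), no monomial $e^\nu$ whose last nonzero exponent is at least two occurs in $F_r$.*

*Proof.* For each $m\geq1$ there are bounded functions $g_{m,N}$ that converge to $\mathrm{He}_m$ in $L^2\{\mathcal N(0,1)\}$ as $N\to\infty$, with $g_{m,N}-\mathrm{He}_m$ orthogonal to $1,t,t^2$. To construct them, truncate $\mathrm{He}_m$ and restore the three inner products by adding a quadratic polynomial times $1_{[-1,1]}$. The coefficients of this correction tend to zero. Put $g_{0,N}=1$.

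For $|\nu|\ge3$, let $g=\prod_ig_{\nu_i,N}(e_i)$. This function is bounded and converges to ${:}e^\nu{:}$. It has the same inner products as ${:}e^\nu{:}$ with polynomials of degree at most two, so $g\in L_\Sigma$. By (8), it suffices to show that $g$ is a null direction for the stated $\nu$.

If $\nu$ has a single nonzero entry, the $e_i$ are centered and independent under $P_{\epsilon g}$. So (I) holds in the given order.

Now let the last nonzero entry be $\nu_s\ge2$. For every $i$ and every bounded $w$,
$$E_\gamma\{e_i\,w(e_1,\dots,e_{i-1})\,g\}=0.$$
For $i>s$ this follows from $E_\gamma e_i=0$. For $i=s$ it follows from $E_\gamma\{e_sg_{\nu_s,N}(e_s)\}=0$, and for $i<s$ from $E_\gamma g_{\nu_s,N}(e_s)=0$. Hence $E(e_i\mid e_1,\dots,e_{i-1})=0$ under $P_{\epsilon g}$. The graph in this order is complete because $\Sigma$ is generic, so (M) holds. ∎

**Lemma 2.** *Let $S(\Sigma)$ be a space of forms of degree $r$ that has constant dimension and is spanned by finitely many forms depending continuously on $\Sigma$. If the gradient of a smooth identity has $F_r\in S(\Sigma)$ at all generic $\Sigma$, then this holds at all $\Sigma$.*

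*Proof.* The Wick products of the monomials of degree $r$ have coefficients continuous in $\Sigma$, and their Gram matrix is continuous and invertible. By smoothness, $F_r$ is therefore continuous in $\Sigma$. The Euclidean projection onto $S(\Sigma)$ is continuous because the dimension is constant. Generic matrices are dense. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Under $H_\prec$, each $a\prec b$ is a non-descendant of $b$ and of the children of $b$. By (3) and (M), $E(Z_b\mid X_{\prec b})=0$. This proves the first claim.

For the converse, let $\mathcal A_r$ be the space of sums $\sum_bz_bG_b(x_{\prec b})$ with forms $G_b$ of degree $r-1$. Let $\Sigma$ be generic, and let $h\in L_\Sigma$ be orthogonal to all null directions. Apply Lemma 1 to an order adapted to $(T,l)$. By (7), restricting to $V_T$ sets $e_i=0$ for $i>|T|$, and among the remaining forms only $e_{|T|}$ involves $x_l$. Hence $F=F_r$ has the following property.

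$(\ast)$ *For every down-set $T$ and every $l\in\max T$, the restriction of $F$ to $V_T$, written in the coordinates $x_T$, has degree at most one in $x_l$.*

Every element of $\mathcal A_r$ also satisfies $(\ast)$. Indeed, $z_bG_b(x_{\prec b})$ vanishes on $V_T$ if $b\notin T$. If $b\in T$, then $G_b$ involves only non-maximal elements of $T$.

We show by induction on $|T|$ that $F$ agrees on $V_T$ with an element of $\mathcal A_r$, for every down-set $T$. This is trivial for $T=\emptyset$. Otherwise choose $l\in\max T$. After subtracting an element of $\mathcal A_r$, we may assume that $F$ vanishes on $V_{T\setminus\{l\}}=V_T\cap\{z_l=0\}$. Thus $F=z_lG(x_T)$ on $V_T$, and we may assume $G\ne0$.

Let $U\subseteq T$ be the smallest down-set that contains $l$ and the indices of all variables occurring in $G$. On $V_U$,
$$F=G(x_U)\sum_{a\in U}\{(\Sigma_{UU})^{-1}\}_{la}\,x_a,$$
and all coefficients in the sum are nonzero. By $(\ast)$, no maximal element of $U$ occurs in $G$. By minimality of $U$, its only maximal element is then $l$. So $G$ depends only on $x_{\prec l}$, and $z_lG\in\mathcal A_r$. This completes the induction. Taking $T=\{1,\dots,p\}$ gives $F_r\in\mathcal A_r$.

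It remains to pass to arbitrary $\Sigma$ and to sum over $r$. Let $f_b=f_b(X_{\prec b})$ be polynomials. Any two indices can be labelled so that $a\not\prec b$, and then $f_af_b$ does not involve $x_a$. Gaussian integration by parts, $E_\gamma(Z_aG)=E_\gamma(\partial G/\partial x_a)$, gives $E_\gamma(Z_aZ_bf_af_b)=\Omega_{ab}E_\gamma(f_af_b)$. Therefore, for every $\Sigma$,
$$\Big\|\sum_bZ_bf_b\Big\|^2=E_\gamma(f^\top\Omega f)\ge\lambda_{\min}(\Omega)\sum_b\|f_b\|^2.\tag{10}$$
So the map $(G_b)\mapsto\sum_bz_bG_b$ is injective, and $\mathcal A_r$ has constant dimension. By Lemma 2, a smooth identity has $F_r=\sum_bz_bG_{b,r}\in\mathcal A_r$ at every $\Sigma$.

Under $\gamma$, $Z_b$ is independent of $X_{\prec b}$, so ${:}z_bG_{b,r}{:}=Z_b\,{:}G_{b,r}{:}$. By (10), $f_b=\sum_r{:}G_{b,r}{:}$ converges in $L^2(\gamma)$, and (4) follows. This also identifies $\mathcal A$ as the closed span of the ${:}F{:}$ with $F\in\mathcal A_r$, $r\geq3$.

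In Corollary 1, $m$ has mean zero under $\gamma$, and its projection onto $L_\Sigma$ is orthogonal to all null directions. By the argument for generic $\Sigma$, that projection is $Z_kf(X_j)$. The remainder is a centered polynomial of degree at most two. ∎

### A.5 Proof of Theorem 2

*Part (a).* Write $X=\sum_lu_le_l$ with $e_l=\Psi_l/\sigma_l$, and fix a causal order extending $\prec$. Then $x_a(u_l)=\operatorname{cov}(X_a,e_l)$ vanishes if $l$ comes after $a$. By (3), $z_b(u_l)=\operatorname{cov}(Z_b,e_l)$ vanishes if $l$ comes before $b$. So all generators (5) vanish at every $u_l$, and (9) gives $\kappa(F)=0$.

Given $F\in\mathcal I_r$, write it as a combination of the generators with polynomial coefficients. Keep these coefficients fixed and let $\Omega$ vary with the law. Then $\kappa(F)$ is an identity and a continuously differentiable function of central moments. Along $P_{\epsilon g}$ the covariance is constant, and the cumulant generating function is
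$$t^\top\Sigma t/2+\log\big[1+\epsilon\langle g,\exp(t^\top X-t^\top\Sigma t/2)\rangle\big].$$
Differentiating at $\epsilon=0$ shows that the gradient is ${:}F{:}$.

*Parts (b) and (c).* The proof has three steps.

**Step 1: a spanning set modulo $\mathcal I_r$.** Consider the pairs $w=(T,l)$, where $T$ is a nonempty down-set and $l\in\max T$. List them so that $|T|$ is nondecreasing and pairs with the same $T$ are consecutive. Put $\pi_T=\prod_{a\in\max T}z_a$ and
$$M_w=\begin{cases}\pi_T&\text{if $w$ is the first pair with this }T,\\ x_l\,\pi_T&\text{otherwise.}\end{cases}$$
Let $J_w$ be the ideal generated by (5) and by all $M_{w'}$ with $w'$ strictly later than $w$. Let
$$D_w=\{x_a:a\in T\setminus\{l\}\}\cup\{z_a:a\notin T\}.$$
Together with $x_l$, these $p-1$ forms are a basis of the linear forms.

We claim that $vM_w\in J_w$ for all $v\in D_w$. There are three cases.

1. Let $v=z_a$ with $a\notin T$, and let $T'$ be the down-set generated by $T$ and $a$. Then $\max T'\subseteq\max T\cup\{a\}$, so $\pi_{T'}$ divides $vM_w$. Since $|T'|>|T|$, we have $\pi_{T'}\in J_w$.
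2. Let $v=x_a$ with $a\in T\setminus\max T$. Then $a\prec b$ for some $b\in\max T$, and $x_az_b$ divides $vM_w$.
3. Let $v=x_a$ with $a\in\max T\setminus\{l\}$. If $w$ is the first pair with this $T$, then $vM_w=M_{(T,a)}\in J_w$. Otherwise $x_az_ax_lz_l$ divides $vM_w$.

When $\deg M_w\le r$, put $B_w=x_l^{\,r-\deg M_w}M_w$. By the claim, every multiple of $M_w$ that is a form of degree $r$ equals a scalar multiple of $B_w$ modulo $J_w$.

Each $z_a$ is one of the $M_w$, namely for the down-set generated by $a$. So every form of degree $r$ lies in the ideal generated by the $M_w$. Reducing along the list, we obtain for every such form $F$ and every $\Sigma$
$$F\equiv\sum_{w:\,\deg M_w\le r}c_wB_w\pmod{\mathcal I_r}.\tag{11}$$
Down-sets correspond to their sets of maximal elements. A down-set with $s$ maximal elements contributes one $M_w$ of degree $s$ and $s-1$ of degree $s+1$. Hence the sum has $d_r=\sum_{s<r}sN_s+N_r$ terms.

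**Step 2: generic $\Sigma$.** Let $u_w$ be the point at which the forms in $D_w$ vanish and $x_l=1$. Then $z_a(u_w)=\{(\Sigma_{TT})^{-1}\}_{al}\ne0$ for $a\in T$, so $M_w(u_w)\neq0$.

All elements of $J_w$ vanish at $u_w$, as we check on the generators.

- If $a\prec b$, then either $b\notin T$ or $a\in T\setminus\{l\}$. So $x_az_b$ vanishes.
- The product $x_az_a$ vanishes for every $a\ne l$. So the quartic generators vanish.
- Let $w'=(T',l')$ be later than $w$. If $T'\ne T$, then $T'\not\subseteq T$, so some maximal element of $T'$ lies outside $T$ and $\pi_{T'}$ vanishes. If $T'=T$, then $M_{w'}$ contains the factor $x_{l'}\in D_w$.

Thus the matrix of values $B_{w'}(u_w)$ is triangular with nonzero diagonal. It follows that the $B_w$ are linearly independent modulo $\mathcal I_r$, which proves (c) for generic $\Sigma$. By (11), it also follows that a form of degree $r$ vanishing at all $u_w$ lies in $\mathcal I_r$.

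Let $h\in L_\Sigma$ be orthogonal to all null directions, and take an order adapted to $w=(T,l)$. By (7), all $e_i$ except $e_{|T|}$ vanish at $u_w$. So $F_r(u_w)$ is a multiple of the coefficient of $e_{|T|}^r$, which is zero by Lemma 1. Therefore $F_r\in\mathcal I_r$.

**Step 3: arbitrary $\Sigma$.** By (11), the codimension of $\mathcal I_r$ is at most $d_r$. The space $\mathcal I_r$ is spanned by finitely many forms continuous in $\Sigma$. Since rank is lower semicontinuous and generic matrices are dense, the codimension is also at least $d_r$. This proves (c), and Lemma 2 gives (b). ∎

### A.6 Proof of Theorem 3

For $g\in L_\Sigma$, put $S_n(g)=n^{-1/2}\sum_ig(X^{(i)})$, where the $X^{(i)}$ are the observations. Define $h_n\in L_\Sigma$ by $\langle h_n,g\rangle=E_\gamma\{\varphi_nS_n(g)\}$. Since $\operatorname{var}\varphi_n\le1/4$, we have $\|h_n\|\le1/2$.

Let $g$ be bounded with $s=\|g\|^2\le1$. Expanding the likelihood ratio $\prod_i\{1+g(X^{(i)})/\sqrt n\}$ into orthogonal terms gives $1+S_n(g)+R_n$. The remainder is centered, and
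$$E_\gamma R_n^2=(1+s/n)^n-1-s\le s^2.$$
Hence
$$\big|E_{P_{g/\sqrt n}}\varphi_n-E_\gamma\varphi_n-\langle h_n,g\rangle\big|\le\tfrac12\|g\|^2.\tag{12}$$

Pass to a subsequence along which the power at the given $g$ tends to its upper limit and $h_n$ converges weakly to some $h$. For a null direction $g'$ and small $|t|$, the level condition and (12) give $t\langle h,g'\rangle\le t^2\|g'\|^2/2$. So $h$ is orthogonal to all null directions. The arguments for generic $\Sigma$ in A.4 and A.5 give $h=\Pi h$, and thus $\langle h,g\rangle=\langle h,\Pi g\rangle$.

Put $\sigma=\|\Pi g\|$. Since $0\le\varphi_n\le1$,
$$\langle h_n,\Pi g\rangle\le E_\gamma\{S_n(\Pi g)-\sigma c_\alpha\}_++\sigma c_\alpha E_\gamma\varphi_n\longrightarrow\sigma\,\Phi'(c_\alpha),$$
by the central limit theorem and uniform integrability. Together with (12), this proves the bound.

For sharpness, let $h\neq0$ be a finite partial sum of the expansion (8) of $\Pi g$. It is the gradient of an identity that is a continuously differentiable function of central moments. In model (M), take $\sum_bE\{Z_bf_b(X_{\prec b})\}$ with the polynomials $f_b$ from (4). In model (I), use Theorem 2(a).

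By the delta method, the z-statistic of this identity equals $S_n(h)/\|h\|+o_p(1)$ under $\gamma$. By Le Cam's third lemma, it converges under $P_{g'/\sqrt n}$ to $\mathcal N(\langle h,g'\rangle/\|h\|,1)$. The mean is zero for null directions $g'$. For $g'=g$ it is $\|h\|$, which tends to $\|\Pi g\|$ as the partial sum grows. ∎

### A.7 Proof of Proposition 1

Write $X=\sum_lu_le_l$ and $g_l=\sum_{r\ge3}c_{l,r}\mathrm{He}_r$. For a form $F$ of degree $r$,
$$\langle{:}F{:},g\rangle=r!\sum_lc_{l,r}F(u_l).$$
The quartic generators vanish at every $u_l$, and the value of $x_jz_k$ at $u_l$ is a positive multiple of $\rho_l\zeta_l$. This gives the necessity in (a). For sufficiency, take $F=x_jz_ke_l^{r-2}$ with $c_{l,r}\neq0$.

For (b), the projections preserve the degree in (8), so it suffices to treat $g=\mathrm{He}_r(e_l)$. Drop the index $l$ and write $e=\rho\xi_1+\zeta\xi_2+\upsilon\xi_3$. Here $\xi_1$ and $\xi_2$ are the standardized $X_j$ and $Z_k$, the $\xi_i$ are orthonormal, and $\rho^2+\zeta^2+\upsilon^2=1$. The last term is absent if $p=2$.

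In the expansion of ${:}e^r{:}$, the term ${:}\xi^\nu{:}$ carries the fraction $(r!/\nu!)\rho^{2\nu_1}\zeta^{2\nu_2}\upsilon^{2\nu_3}$ of the squared norm. The projection onto $\mathcal A$ keeps only $\nu=(r-1,1,0)$, with fraction $r\rho^{2r-2}\zeta^2$. The space $\mathcal I$ also contains the terms $(r-2,2,0)$ and $(r-2,1,1)$. The three together carry
$$r\rho^{2r-4}\zeta^2\Big\{\rho^2+\frac{r-1}2\zeta^2+(r-1)\upsilon^2\Big\}\ge r\rho^{2r-4}\zeta^2,$$
because $r\ge3$. ∎

### A.8 Proof of Theorem 4

The vector $K$ is a continuously differentiable function of the moments up to order four. The first line of (6) is the influence function of a fourth cumulant with fixed arguments, up to a constant. The second follows by multilinearity, since the influence function of $\Omega$ is $\Omega-ZZ^\top$. The matrix $V=\operatorname{cov}(\phi)$ is a continuous function of the moments up to order eight, and $\hat V$ is the same function of the sample moments.

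Take any sequence $P_n$ in the class. Every subsequence has a further subsequence that converges weakly, with all moments up to order eight, to a law $P$. This law has a positive definite covariance matrix and a density bounded by $C$.

The leading form of $\phi_{ab}$ is $x_az_ax_bz_b$. For the empty order, Theorem 2(c) gives $\dim\mathcal I_4=\binom p2$, so these forms are linearly independent. A nonzero combination of the $\phi_{ab}$ is therefore a nonconstant polynomial and has positive variance under $P$. Thus $V(P)$ is invertible.

By Theorem 2(a), $K(P_n)=0$. The bound on ninth moments gives Lyapunov's central limit theorem for sample moments up to order four, and the law of large numbers up to order eight. Along the subsequence, the delta method yields $\sqrt n\hat K\to\mathcal N\{0,V(P)\}$ in distribution, and $\hat V\to V(P)$ in probability. Hence $W_n\to\chi^2_{p(p-1)/2}$. Since the sequence was arbitrary, the convergence is uniform. ∎

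### A.9 Proof of Proposition 2

Write $X=Ue$ with independent standardized sources $e_l$, omitting $\eta$ when $\lambda=0$. Let $u_l$ be the columns of $U$, and put $R_{al}=x_a(u_l)z_a(u_l)$. For square $U$, this is the relative gain array (Johnson and Shapiro, 1986). By (9),
$$K_{ab}=\sum_l\kappa_4(e_l)R_{al}R_{bl}.\tag{13}$$
Since $UU^\top\Omega=I$, each row of $R$ sums to one. Column $l$ sums to $u_l^\top\Omega u_l>0$. For (a) and (b) it suffices to find a column with two nonzero entries, because some $K_{ab}$ is then a nonzero linear function of the excess kurtoses.

(a) The kernel of the $p\times(p+1)$ matrix $U$ is spanned by a unit vector $w$. Its support consists of the hidden source and the support of $\lambda$, so it has at least three elements. Since $U^\top\Omega U=I-ww^\top$, at least three column sums of $R$ are below one.

Suppose that every column has only one nonzero entry. Every row needs at least one, so $p-1$ rows have exactly one, and it equals one. Then at most two column sums are below one, a contradiction.

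(b) With $\omega=(I-\Theta)^{-1}$, we have $R_{ll}=\omega_{ll}$ and $R_{al}=-\omega_{al}\theta_{l,a}$ for $a\ne l$. Let the edge $a\to l$ lie on a cycle. The product $R_{ll}R_{al}$ is a rational function of the edge coefficients. It is negative when these are small and positive, by the expansion $\omega=\sum_s\Theta^s$. Hence it is nonzero almost everywhere.

(c) Here $\omega=\sum_s\Theta^s\ge0$, so the off-diagonal entries of $R$ are nonpositive. As its rows sum to one, $R=\operatorname{diag}(R)(I-N)$ with $N\ge0$ having row sums below one. Thus $R^{-1}\ge0$.

Let $\Lambda=\operatorname{diag}\{|\kappa_4(e_l)|\}$. If $K=0$, then (13) shows that $D=R\Lambda R^\top$ is a nonnegative diagonal matrix. Hence $R^\top=\Lambda^{-1}R^{-1}D\ge0$, and $R$ is diagonal. An edge $a\to l$ on a cycle would give $R_{al}<0$, so the graph is acyclic. The converse is Theorem 2(a). ∎
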